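# Gradient-Free Kernel Stein Discrepancy from Four Density Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-free kernel Stein discrepancy of Fisher and Oates avoids differentiating the target by dividing by its density. This requires an auxiliary distribution, makes the kernel unbounded, and introduces a dependence on the normalisation constant. This paper constructs a gradient-free kernel Stein discrepancy on $\mathbb R^d$ with none of these features, using four density evaluations per state in every dimension. It metrises weak convergence to every positive continuous density that satisfies a radial decay condition, which admits log-concave and Student-$t$ targets. Under additional Hölder conditions it controls convergence at a polynomial rate. For smooth light-tailed targets it is equivalent, up to dimension-dependent constants, to the Matérn maximum mean discrepancy. Four is optimal among uniformly bounded schemes that evaluate the density at the state and at fixed functions of it. Two evaluations cannot identify any target, and three can metrise weak convergence but cannot give a polynomial rate for all Gaussian targets. Applications to importance sampling and parameter estimation are given.

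## 1 Introduction

A Stein discrepancy compares a distribution $\pi$ with a target $p$ by averaging, under $\pi$, functions that have mean zero under $p$ (Gorham and Mackey, 2015). When these functions come from a reproducing kernel, the result has a closed form (Chwialkowski et al., 2016; Liu et al., 2016). Under suitable conditions it controls weak convergence (Gorham and Mackey, 2017) or metrises it (Barp et al., 2024). These constructions use $\nabla\log p$, which may be expensive or may not exist.

Fisher and Oates (2022), building on Han and Liu (2018), replaced this gradient by that of an auxiliary density $q$ and compensated with the weight $q/p$. This remains the gradient-free operator presented in the monograph of Liu, Mackey and Oates (2026, Section 3.4). The weight is responsible for several limitations that Fisher and Oates identify. Their guarantee needs a $q$ that dominates $p$, and performance suffers when $q$ is too heavy or too light. The discrepancy also scales with the unknown normalisation constant, so they leave parameter estimation open.

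This paper asks whether these limitations are the price of giving up gradients, and how many values of $p$ are needed to remove them. We show that four values per state suffice in every dimension. The resulting Stein kernel depends only on ratios of density values and is bounded by $4$ for every target. For positive continuous targets we prove the following.

1. The discrepancy vanishes only at $p$. Under a radial decay condition it metrises weak convergence to $p$ (Theorem 1).
2. Under additional Hölder conditions, a power of it bounds the bounded Lipschitz distance (Theorem 2).
3. For smooth light-tailed targets, it lies within constant multiples of the Matérn maximum mean discrepancy, uniformly over all $\pi$ (Theorem 3).
4. No uniformly bounded scheme that evaluates $p$ at the state and at two fixed functions of it can satisfy the conclusion of Theorem 2 or 3 for all Gaussian targets (Theorem 4).

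The constants depend on the dimension, and we do not claim that this dependence is mild.

**Outline.** Section 2 defines the discrepancy and states the upper and lower bounds. Section 3 discusses implementation and limitations. Section 4 treats importance sampling and parameter estimation, and Section 5 concludes. Proofs are in Appendix A.

## 2 Methods

**Real Analytic Notation.** Let $B_R$ be the closed ball of radius $R$ about the origin. Let $H^s$ be the $L^2$ Sobolev space of order $s$ on $\mathbb R^d$. For $\beta\in(0,1]$, let $C_b^\beta$ be the space of bounded $\beta$-Hölder functions, with seminorm $[\cdot]_\beta$ and norm $\|\cdot\|_\infty+[\cdot]_\beta$.

Fix $s>d/2$ and put $N=\lceil s\rceil$. Let $k_s$ be the Matérn kernel of smoothness $s-d/2$, scaled so that $k_s(x,x)=1$. It is positive, and its reproducing kernel Hilbert space is $H^s$ with an equivalent norm (Wendland, 2004, Chapter 10). We use the kernel $k=1+k_s$, whose space is $\mathcal H(k)=\mathbb R\oplus H^s$.

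**Probabilistic Notation.** Let $\mathcal P(\mathbb R^d)$ be the set of Borel probability measures, and let $\xrightarrow{d}$ denote weak convergence. Let $\mathcal C$ be the set of positive continuous probability densities. A density and its measure share a symbol. We use the distances

$$
\mathrm{BL}(\pi,p)=\sup_{\|f\|_{C^1_b}\le1}\int f\,\mathrm d(\pi-p),\qquad 
\mathrm{MMD}(\pi,p)=\sup_{\|f\|_{\mathcal H(k)}\le1}\int f\,\mathrm d(\pi-p),
$$

where $C_b^1$ is the bounded Lipschitz space defined above. Constants cancel in the second expression, so it is the usual maximum mean discrepancy for $k_s$.

### 2.1 Four-Point Kernel Stein Discrepancy

The construction uses a dilation combined with a rotation, and a reflection. Put $\lambda=2^{1/d}$. Let $P$ be the signed cyclic shift

$$
Pe_i=e_{i+1}\quad(i<d),\qquad Pe_d=(-1)^{d-1}e_1 .
$$

It is orthogonal with determinant one, so $P=e^\Omega$ for a skew-symmetric matrix $\Omega$, which we fix. Also fix a smooth, radial, compactly supported $\chi:\mathbb R^d\to[0,1]$ that equals one on $B_{R_d}$, where $R_d=18\sqrt d$. Define

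$$
Tx=\lambda e^{\chi(x)\Omega}x,\qquad \tau x=(1-x_1,x_2,\dots,x_d).
$$

The map $T$ rotates each centred sphere and then dilates it. It is therefore a diffeomorphism that doubles volume, with $\|Tx\|=\lambda\|x\|$ and $T^{-1}x=\lambda^{-1}e^{-\chi(x/\lambda)\Omega}x$. It equals $A:=\lambda P$ on $B_{R_d}$, and equals $\lambda I$ outside a compact set. None of these choices involves the target.

**Definition 1 (Four-Point Stein Operator).** For $p\in\mathcal C$, let

$$
a(x)=\frac{p(T^{-1}x)}{p(T^{-1}x)+2p(x)},\qquad 
b(x)=\frac{2p(Tx)}{p(x)+2p(Tx)},\qquad 
c(x)=\frac{p(\tau x)}{p(x)+p(\tau x)} .
$$

For a pair $h=(h_1,h_2)$ of bounded Borel functions, define

$$
\mathcal S_ph=a\,h_1-b\,(h_1\circ T)+c\,\big[\chi h_2-(\chi h_2)\circ\tau\big].
$$

The operator needs $p$ only at $x$, $Tx$, $T^{-1}x$ and $\tau x$, and it is unchanged if $p$ is multiplied by a constant. The coefficients are acceptance probabilities of Barker (1965), with the Jacobian factor familiar from deterministic Metropolis–Hastings moves (Green, 1995).

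**Proposition 1.** *For every $p\in\mathcal C$ and every bounded Borel $h$, we have $\int\mathcal S_ph\,\mathrm dp=0$.*

**Definition 2 (Four-Point Kernel Stein Discrepancy).** For $p\in\mathcal C$ and $\pi\in\mathcal P(\mathbb R^d)$, let

$$
\mathrm D_p(\pi)=\sup\Big\{\int\mathcal S_ph\,\mathrm d\pi:\|h\|_{\mathcal H(k)^2}\le1\Big\}.
$$

**Proposition 2 (Explicit Form).** *Let $k^\chi(x,y)=\chi(x)k(x,y)\chi(y)$. Then $\mathrm D_p(\pi)^2=\iint k_p\,\mathrm d\pi\,\mathrm d\pi$, where*

$$
\begin{aligned}
k_p(x,y)={}&a(x)a(y)k(x,y)-a(x)b(y)k(x,Ty)-b(x)a(y)k(Tx,y)+b(x)b(y)k(Tx,Ty)\\
&+c(x)c(y)\big[k^\chi(x,y)-k^\chi(x,\tau y)-k^\chi(\tau x,y)+k^\chi(\tau x,\tau y)\big].
\end{aligned}
$$

*This kernel is continuous, and $|k_p|\le4$.*

For a distribution on $n$ states, $\mathrm D_p$ is therefore computed exactly from $4n$ density evaluations and $O(n^2)$ kernel evaluations.

### 2.2 Convergence Detection and Control

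It is not evident that $\mathrm D_p$ identifies $p$. A process that moves by $T^{\pm1}$ and $\tau$ never leaves a countable set, so the usual irreducibility arguments do not apply.

The proofs instead solve the Stein equation directly. Compositions of $A^{\pm1}$ and $\tau$ produce the translations of a lattice. On the corresponding torus, $A$ is an expanding map, and its transfer operator contracts mean-zero functions in Sobolev and Hölder norms. This gives solutions with no loss of regularity.

Far from the origin, the dilation handles the tails, provided that

$$
\limsup_{\|x\|\to\infty}\frac{2p(\lambda x)}{p(x)}<1. \tag{1}
$$

**Theorem 1 (Metrisation).** *Let $p\in\mathcal C$. Then $\mathrm D_p(\pi)=0$ if and only if $\pi=p$, and $\pi_n\xrightarrow{d}p$ implies $\mathrm D_p(\pi_n)\to0$. If (1) holds, then for every sequence in $\mathcal P(\mathbb R^d)$,*

$$
\mathrm D_p(\pi_n)\to0\quad\Longleftrightarrow\quad\pi_n\xrightarrow{d}p .
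$$

For continuously differentiable $p$, condition (1) follows from

$$
\limsup_{\|x\|\to\infty}\langle x,\nabla\log p(x)\rangle<-d,
$$

and $-d$ is the threshold for integrability of a power law. Thus (1) covers distantly dissipative targets and Student-$t$ targets with any degrees of freedom. It also covers positive log-concave densities, since $V=-\log p$ then satisfies $V(\lambda x)-V(x)\ge(\lambda-1)(V(x)-V(0))\to\infty$. It is preserved under finite mixtures.

A rate is available without differentiability.

**Theorem 2 (Polynomial Control).** *Let $p\in\mathcal C$ satisfy (1). Suppose that, for some $\beta\in(0,1]$, $p$ is locally $\beta$-Hölder and $x\mapsto p(\lambda x)/p(x)$ is $\beta$-Hölder on $\mathbb R^d$. Then there are $C,\gamma>0$ such that*

$$
\mathrm{BL}(\pi,p)\le C\,\mathrm D_p(\pi)^\gamma\qquad\text{for all }\pi\in\mathcal P(\mathbb R^d).
$$

Examples include Bayesian lasso posteriors with known noise level, Student-$t$ targets, and distantly dissipative targets with Lipschitz score. In each case the density ratio is Lipschitz.

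For smooth targets the discrepancy can be identified up to constants. For $L\ge1$, let $\mathcal C_L$ consist of those $p\in\mathcal C$ for which $\log p$ is $N$ times continuously differentiable and

$$
\|\nabla^j\log p(x)\|\le L(1+\|x\|)^L\quad(1\le j\le N),\qquad 
\langle x,\nabla\log p(x)\rangle\le-\|x\|^{1/L}\quad(\|x\|\ge L).
$$

Every finite Gaussian mixture belongs to some $\mathcal C_L$, as does every logistic regression posterior with a Gaussian prior.

**Theorem 3 (Equivalence with Maximum Mean Discrepancy).** *There is $C_L\ge1$, depending only on $L,d,k,\chi,\Omega$, such that for all $p\in\mathcal C_L$ and all $\pi\in\mathcal P(\mathbb R^d)$,*

$$
C_L^{-1}\,\mathrm{MMD}(\pi,p)\le\mathrm D_p(\pi)\le C_L\,\mathrm{MMD}(\pi,p).
$$

*Moreover, $\mathcal S_p$ maps $\mathcal H(k)^2$ onto $\{f\in\mathcal H(k):\int f\,\mathrm dp=0\}$.*

A single base kernel serves all of these targets. The canonical gradient-based discrepancy does not share this property.

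**Proposition 3.** *Fix a set of continuously differentiable vector fields $g$, independent of the target, and let $\mathrm L_p(\pi)=\sup_g|\int(\nabla\cdot g+g\cdot\nabla\log p)\,\mathrm d\pi|$, with undefined integrals counted as infinite. If $\mathrm L_p$ detects weak convergence for every Gaussian $p$, then it fails to control weak convergence for $p\propto\exp(-\sqrt{1+\|x\|^2})$.*

**Remark 1 (Related Work).** Stein operators built from probability ratios are established on discrete spaces (Yang et al., 2018; Hodgkinson et al., 2020, Example 2), and Definition 1 borrows their form. Nagai and Yano (2026) relate such operators to scoring rules. On $\mathbb R^d$, Barp et al. (2024) obtained the first metrising kernel Stein discrepancies, using gradients, dissipativity, and a kernel matched to the growth of the score. Kanagawa et al. (2022) developed Wasserstein control for gradient-based discrepancies. The closest precedent for Theorem 3 is the Sobolev theory of Barp et al. (2022), which uses a second-order differential operator on a compact manifold.

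**Remark 2.** Condition (1) and the domination condition of Fisher and Oates are not nested. Theirs permits irregular tails beneath a light envelope, while (1) permits heavy tails and requires no envelope to be known.

### 2.3 Necessity of Four Evaluations

The lower bound assumes nothing about reproducing kernels or Markov chains.

**Definition 3 (Bounded $m$-Point Scheme).** A *bounded $m$-point scheme* consists of Borel maps $T_1,\dots,T_{m-1}:\mathbb R^d\to\mathbb R^d$, a separable Hilbert space $\mathcal G$, and a bounded Borel map $\Xi:\mathbb R^d\times(0,\infty)^m\to\mathcal G$. The features

$$
\xi_p(x)=\Xi\big(x,p(x),p(T_1x),\dots,p(T_{m-1}x)\big)
$$

are required to satisfy $\int\xi_p(x)p(x)\,\mathrm dx=0$ for every positive continuous integrable function $p$, normalised or not. The associated discrepancy is $\mathrm D_p^\Xi(\pi)=\|\int\xi_p\,\mathrm d\pi\|_{\mathcal G}$.

Definition 2 is a bounded four-point scheme. Boundedness is the property that excludes weights such as $q/p$. It ensures that the sampling error of the discrepancy is $O(n^{-1/2})$ uniformly over targets.

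**Theorem 4 (Lower Bound).** *Consider a bounded $m$-point scheme in any dimension $d\ge1$.*

*(i) If $m\le2$, then for every $p\in\mathcal C$ there is $\pi\ne p$ with $\mathrm D^\Xi_p(\pi)=0$.*

*(ii) Let $m=3$, and suppose the scheme controls weak convergence to $\mathcal N(0,\sigma^2I)$ for every $\sigma\ge1$. Then, for $p=\mathcal N(0,I)$, there are no $C,\gamma>0$ such that $\mathrm{BL}(\pi,p)\le C\,\mathrm D_p^\Xi(\pi)^\gamma$ for all $\pi$. The same holds with $\mathrm{MMD}$ in place of $\mathrm{BL}$.*

The conclusions of Theorems 2 and 3 imply convergence control. Hence four is the smallest $m$ for which a bounded scheme can satisfy either conclusion for all Gaussian targets. Part (ii) cannot be strengthened to a failure of metrisation.

**Proposition 4.** *There is a bounded three-point scheme that metrises weak convergence to every $p\in\mathcal C$ with $p(x)=o(\|x\|^{-2d})$.*

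## 3 Implementation Detail

**Choice of Kernel and Coordinates.** The theory holds for every $s>d/2$. The choice $s=(d+1)/2$ gives $k(x,y)=1+e^{-\|x-y\|}$, which is admissible because the kernel is never differentiated. The origin and unit length are arbitrary, so one may first standardise by an affine map and apply the theory to the transformed target.

The value $\lambda=2^{1/d}$ keeps the coefficients non-degenerate for a standardised Gaussian. If $p=\mathcal N(0,I)$ and $x\sim p$, then $a(x),b(x)\to1/2$ in probability as $d\to\infty$, while $c(x)$ depends only on $x_1$.

**Limitations.** The proofs divide by $p$ on a ball of radius at least $18\sqrt d$. The resulting constants can grow very quickly with the dimension, and also with the depth of the valleys between modes. We therefore do not claim to remove the difficulties with high dimension and separated modes reported by Fisher and Oates. Targets that vanish somewhere are not covered, and no numerical assessment is attempted here.

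## 4 Applications

### 4.1 Gradient-Free Stein Importance Sampling

Stein importance sampling (Liu and Lee, 2017) chooses weights for given states $x_1,\dots,x_n$ by minimising a discrepancy over the probability simplex. Write $\pi^w=\sum_{i\le n}w_i\delta(x_i)$, and let $\pi_n$ minimise $\mathrm D_p(\pi^w)$. This is a convex quadratic programme.

**Theorem 5.** *Let $p\in\mathcal C$ satisfy (1). If $(x_i)_{i\ge1}$ is dense in $\mathbb R^d$, then $\pi_n\xrightarrow{d}p$. If $p\in\mathcal C_L$, then for every $n$ and any states,*

$$
\mathrm{MMD}(\pi_n,p)\le C_L^2\min_w\mathrm{MMD}(\pi^w,p).
$$

Independent draws from any proposal of full support are almost surely dense. So, in contrast to Theorem 3 of Fisher and Oates, the proposal need not dominate the target or even be known. The second statement says that the computed weights are within a constant factor of the best weights, whose direct computation would require integrals under $p$.

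### 4.2 Gradient-Free Parameter Estimation

Let $p_\theta\propto\tilde p_\theta$, $\theta\in\Theta$, be densities in $\mathcal C$. Let $\pi_n$ be the empirical measure of $n$ independent draws from $\pi_0$. Following the minimum Stein discrepancy principle (Barp et al., 2019), take any measurable $\hat\theta_n$ with

$$
\mathrm D_{p_{\hat\theta_n}}(\pi_n)\le\inf_\theta\mathrm D_{p_\theta}(\pi_n)+n^{-1/2}.
$$

The objective involves no derivatives, normalisation constants or simulation.

**Theorem 6.** *(i) Suppose $\Theta$ is a compact metric space, $\tilde p_\theta(x)$ is jointly continuous, $\theta\mapsto p_\theta$ is injective, and $\pi_0=p_{\theta_0}$. Then $\hat\theta_n\to\theta_0$ almost surely.*

*(ii) Suppose instead that every $p_\theta$ lies in one class $\mathcal C_L$. Then for every $\pi_0\in\mathcal P(\mathbb R^d)$,*

$$
\mathbb E\,\mathrm{MMD}(p_{\hat\theta_n},\pi_0)\le C_L^2\Big(\inf_\theta\mathrm{MMD}(p_\theta,\pi_0)+\frac3{\sqrt n}\Big).
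$$

Part (ii) has the form of the known guarantee for minimum MMD estimators, which simulate from the model (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022). If $\pi_0$ is a model distribution with an $\epsilon$-fraction of arbitrary contamination, the infimum is at most $\sqrt2\,\epsilon$. Noise-contrastive estimators (Gutmann and Hyvärinen, 2010; Ceylan and Gutmann, 2018) are also gradient-free, but rely on auxiliary random samples.

## 5 Conclusion

Four density evaluations per state give a bounded kernel Stein discrepancy that is free of the normalisation constant. For smooth light-tailed targets it is equivalent to a standard maximum mean discrepancy. Within the class of Definition 3, three evaluations are necessary and sufficient to metrise convergence to all Gaussian targets, and four are necessary and sufficient for a polynomial rate.

Two questions remain open. The lower bound does not cover adaptive or randomised evaluation points. It is also not known whether a constant number of evaluations can give bounds that are polynomial in the dimension.

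## Appendix A: Proofs

Throughout, $C$ denotes a constant that may change between lines. Put

$$
r=\frac{2\,p\circ T}{p},\qquad \mathcal D(G_1,G_2)=G_1-2\,G_1\circ T+G_2-G_2\circ\tau .
$$

Then $b=r/(1+r)$, $a=1-b\circ T^{-1}=1/(1+r\circ T^{-1})$, and $pc$ is $\tau$-invariant. Substitution gives

$$
p\,\mathcal S_ph=\mathcal D(pa\,h_1,\ pc\chi\,h_2),\qquad \mathcal S_p(u/a,0)=u-r\,(u\circ T). \tag{2}
$$

Fix a smooth radial $\eta:\mathbb R^d\to[0,1]$ that vanishes on $B_1$ and equals one outside $B_2$. Write $\eta_t=\eta(\cdot/t)$.

**Proof of Proposition 1.** The map $T$ doubles volume and $\tau$ preserves it. So $\mathcal D(G_1,G_2)$ has Lebesgue integral zero for integrable $G_1,G_2$. Apply (2). ∎

**Proof of Proposition 2.** Write $k_x=k(x,\cdot)$. By the reproducing property, $\mathcal S_ph(x)=\langle h,\xi_p(x)\rangle$, where

$$
\xi_p(x)=\Big(a(x)k_x-b(x)k_{Tx},\ \ c(x)\chi(x)k_x-c(x)\chi(\tau x)k_{\tau x}\Big).
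$$

This map is continuous. Since $k(x,x)=2$ and $k\ge1$, for $u,v\in[0,1]$ we have $\|uk_x-vk_y\|^2\le2(u^2+v^2-uv)\le2$. Hence $\|\xi_p\|\le2$ and $\mathrm D_p(\pi)=\|\int\xi_p\,\mathrm d\pi\|$. Expanding the square gives the result, with $k_p(x,y)=\langle\xi_p(x),\xi_p(y)\rangle$. ∎

Theorem 1 rests on two intermediate results. The first does not involve $p$.

**Proposition 5.** *Let $\mathcal B$ be $H^s$ or $C_b^\beta$, and let $R\ge R_d$. Every $F\in\mathcal B$ that is supported in $B_R$ and has $\int F\,\mathrm dx=0$ can be written as $F=\mathcal D(G_1,G_2)$, where*

$$
\operatorname{supp}G_1\subset B_R,\qquad\operatorname{supp}G_2\subset B_{R_d},\qquad\|G_1\|_{\mathcal B}+\|G_2\|_{\mathcal B}\le C\|F\|_{\mathcal B},
$$

*and $C$ does not depend on $F$.*

*Proof.* Multiplication by a smooth compactly supported function is bounded on $\mathcal B$. So is composition with a smooth diffeomorphism that is affine outside a compact set. Call a function *admissible* if it equals $\mathcal D(G_1,G_2)$ with the stated supports and with norms at most $C\|F\|_{\mathcal B}$.

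*Step 1: telescoping.* For a diffeomorphism $\Phi$ that multiplies volume by a constant $J$, put $\Phi_*G=J^{-1}G\circ\Phi^{-1}$. Then

$$
G-T^{-1}_*G=\mathcal D(G,0),\qquad G-T_*G=\mathcal D(-T_*G,0),\qquad G-\tau_*G=\mathcal D(0,G). \tag{3}
$$

Choose $l$ with $\lambda^{-l}R\le1$. Summing the first identity shows that $F-(T^{-l})_*F$ is admissible. We may therefore assume that $F$ is supported in $B_1$.

*Step 2: a lattice of translations.* We have $A^d=\kappa I$, where $\kappa=2(-1)^{d-1}$. Define

$$
v_n=(\kappa-1)A^ne_1\quad(0\le n<d),\qquad\Gamma=\bigoplus_n\mathbb Zv_n .
$$

The $v_n$ are orthogonal, with lengths in $[1,6]$. Also $Av_n=v_{n+1}$ for $n<d-1$, and $Av_{d-1}=\kappa v_0$. Hence $\Gamma$ is the disjoint union of $A\Gamma$ and $A\Gamma+v_0$. Write $x=\sum_nt_n(x)v_n$ and $Q=\{x:\max_n|t_n(x)|\le2\}$. Then $B_1\subset Q\subset B_{12\sqrt d}$ and $A(Q/2)\subset Q$.

The map $A^d\tau A^{-d}$ replaces $x_1$ by $\kappa-x_1$. So $A^d\tau A^{-d}\tau$ is translation by $(\kappa-1)e_1$, and

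$$
A^{n+d}\,\tau\,A^{-d}\,\tau\,A^{-n}x=x+v_n .
$$

Apply these factors one at a time to $x\in Q$. The contractions and the two reflections keep the norm at most $12\sqrt d+2$. The final expansions increase it to $\|x+v_n\|\le12\sqrt d+6$. All intermediate points therefore lie in $B_{R_d}$, where $A^{\pm1}=T^{\pm1}$. By (3),

$$
H-H(\cdot-v_n)\ \text{ is admissible whenever }\operatorname{supp}H\subset Q\text{ and }\|H\|_{\mathcal B}\le C\|F\|_{\mathcal B}. \tag{4}
$$

*Step 3: the equation on the torus.* Let $\operatorname{Per}G=\sum_{z\in\Gamma}G(\cdot+z)$. Choose a smooth $\varphi_0$ supported in $[-1,1]$ whose integer translates sum to one, and put $\varphi=\prod_n\varphi_0(t_n)$. Periodisation maps functions supported in $Q$ boundedly into the periodic version of $\mathcal B$. The map $u\mapsto\varphi u$ is a bounded right inverse.

The decomposition of $\Gamma$ gives $\operatorname{Per}(A_*G)=\mathcal L\operatorname{Per}G$, where

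$$
\mathcal Lu(x)=\tfrac12\big[u(A^{-1}x)+u(A^{-1}(x+v_0))\big].
$$

This is the transfer operator of $A$ on $\mathbb R^d/\Gamma$, and it preserves the mean. Its contraction property is classical (see Baladi, 2000) and can be checked directly.

- In the Hölder case, $[\mathcal Lu]_\beta\le\lambda^{-\beta}[u]_\beta$.
- In the Sobolev case, $\widehat{\mathcal Lu}(\omega)=\hat u(A^\top\omega)$ on the dual lattice, and $\|A^\top\omega\|=\lambda\|\omega\|$. So $\mathcal L$ contracts the seminorm $(\sum_\omega\|\omega\|^{2s}|\hat u(\omega)|^2)^{1/2}$ by the factor $\lambda^{-s}$.

On mean-zero periodic functions these seminorms are equivalent to the full norms. Since $\operatorname{Per}F$ has mean zero, $U=\sum_{j\ge0}\mathcal L^j\operatorname{Per}F$ converges, with norm at most $C\|F\|_{\mathcal B}$.

Put $G=\varphi U$, which is supported in $Q/2$. By (3), $G-A_*G$ is admissible. The remainder $E=F-(G-A_*G)$ is supported in $Q$, and

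$$
\operatorname{Per}E=\operatorname{Per}F-(U-\mathcal LU)=0 .
$$

*Step 4: the remainder.* Define $\Pi_nE=\varphi_0(t_n)\sum_{j\in\mathbb Z}E(\cdot+jv_n)$. These operators act boundedly on functions supported in $Q$, and $\Pi_{d-1}\cdots\Pi_0E=\varphi\operatorname{Per}E=0$. Hence

$$
E=\sum_nE_n,\qquad E_n=(I-\Pi_n)\Pi_{n-1}\cdots\Pi_0E,\qquad\sum_{j\in\mathbb Z}E_n(\cdot+jv_n)=0 .
$$

Set

$$
H_n=\sum_{j\ge0}E_n(\cdot-jv_n)=-\sum_{j\ge1}E_n(\cdot+jv_n).
$$

The first expression vanishes for $t_n<-2$ and the second for $t_n>1$, so $H_n$ is supported in $Q$. It thus equals a fixed smooth cut-off times a finite sum of translates of $E_n$, which gives $\|H_n\|_{\mathcal B}\le C\|F\|_{\mathcal B}$. Finally, $E_n=H_n-H_n(\cdot-v_n)$ is admissible by (4). ∎

**Proposition 6.** *If $p\in\mathcal C$ satisfies (1), there are $C,\alpha>0$ such that, for all $\pi$ and all $t\ge1$,*

$$
\pi(\|x\|>t)\le C\big(t^{-\alpha}+t^{d/2}\,\mathrm D_p(\pi)\big).
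$$

*Proof.* Choose $\rho\in(0,1)$ and $R_0\ge R_d$ such that $\operatorname{supp}\chi\subset B_{R_0}$ and $r(x)\le\rho$ for $\|x\|\ge R_0$. Put $t_j=2R_0\lambda^j$ and $g_n=\sum_{j=0}^n\rho^{n-j}\eta_{t_j}$.

If $g_n(x)\ne0$, then $\|T^{-1}x\|\ge R_0$, so $a(x)\ge1/(1+\rho)$. If $g_n(Tx)\ne0$, then $\|x\|\ge R_0$, so $b(x)\le\rho/(1+\rho)$. Since $\eta_{t_j}\circ T=\eta_{t_{j-1}}$,

$$
(1+\rho)\,\mathcal S_p(g_n,0)\ge g_n-\rho\,g_n\circ T\ge\eta_{t_n}-\rho^{n+1}.
$$

For $t\ge1$ we have $\|1-\eta_t\|_{H^N}\le Ct^{d/2}$, so $\|g_n\|_{\mathcal H(k)}\le Ct_n^{d/2}$. Integrating against $\pi$ gives

$$
\pi(\|x\|>2t_n)\le\rho^{n+1}+Ct_n^{d/2}\mathrm D_p(\pi).
$$

The claim follows by monotonicity, with $\alpha=\log(1/\rho)/\log\lambda$. ∎

**Proof of Theorem 1.** Proposition 1 gives $\mathrm D_p(p)=0$. Since $k_p$ is bounded and continuous, $\mathrm D_p$ is weakly continuous. This proves detection.

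Suppose $\mathrm D_p(\pi)=0$. Then $\int\mathcal S_ph\,\mathrm d\pi=0$ for all smooth compactly supported $h$. By uniform approximation, the same holds for continuous compactly supported $h$.

Let $F$ be smooth and compactly supported, with $\int F\,\mathrm dx=0$. Take $G_1,G_2$ from Proposition 5, and put $h=(G_1/(pa),\,G_2/(pc))$. As $\chi G_2=G_2$, equation (2) gives $\mathcal S_ph=F/p$. Thus the Radon measure $p^{-1}\,\mathrm d\pi$ annihilates every such $F$, so it is a multiple of Lebesgue measure. Hence $\pi=p$.

If (1) holds and $\mathrm D_p(\pi_n)\to0$, then $(\pi_n)$ is tight by Proposition 6. Every weak limit point has zero discrepancy and so equals $p$. ∎

Theorems 2 and 3 follow from a solution of the Stein equation.

**Proposition 7.** *Under the assumptions of Theorem 2, let $\mathcal B=C_b^\beta$, after decreasing $\beta$ if necessary. Under those of Theorem 3, let $\mathcal B=\mathcal H(k)$. Then for every $f\in\mathcal B$ there is $h\in\mathcal B^2$ with*

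$$
\mathcal S_ph=f-\int f\,\mathrm dp,\qquad\|h\|_{\mathcal B^2}\le C\|f\|_{\mathcal B}.
$$

*In the second case $\mathcal S_p:\mathcal B^2\to\mathcal B$ is also bounded, and both bounds depend on $p$ only through $L$.*

*Proof.* Put $\mathcal Ku=\eta_R\,r\,(u\circ T)$. We first show, in each case, that $r$ is a bounded multiplier on $\mathcal B$ and that $I-\mathcal K$ is invertible for a suitable $R\ge R_d$.

*Hölder case.* The function $r$ is bounded by (1). It is locally Hölder and agrees with $2p(\lambda\,\cdot)/p$ outside a compact set, so $r\in C_b^\beta$. Take $\rho$ and $R=R_0$ from the proof of Proposition 6, and decrease $\beta$ so that $\rho\lambda^\beta<1$. On the support of $\eta_R$ we have $T=\lambda I$. Therefore

$$
\|\mathcal Ku\|_\infty\le\rho\|u\|_\infty,\qquad[\mathcal Ku]_\beta\le\rho\lambda^\beta[u]_\beta+[\eta_Rr]_\beta\|u\|_\infty .
$$

So $\mathcal K$ is a strict contraction in the equivalent norm $[u]_\beta+M\|u\|_\infty$, for large $M$.

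*Sobolev case.* For $N$ times continuously differentiable $g$, put

$$
\|g\|_*=\max_{0\le j\le N}\ \sup_x\,(1+\|x\|)^d\|\nabla^jg(x)\| .
$$

This quantity bounds $\|g\|_{H^N}$, up to a constant. By the Leibniz rule and interpolation, it also bounds the norm of $g$ as a multiplier on $H^s$. Hence

$$
\|gu\|_{H^s}\le C\|g\|_*\|u\|_{\mathcal H(k)}. \tag{5}
$$

For $\|x\|\ge L$, integrating the radial derivative of $\log p$ gives $p(\lambda x)/p(x)\le\lambda^{-\|x\|^{1/L}}$. The derivatives of $\log r$ of orders $1,\dots,N$ grow at most polynomially. Consequently

$$
\|\nabla^jr(x)\|\le C(1+\|x\|)^{-d-1}\qquad(0\le j\le N),
$$

uniformly over $\mathcal C_L$. Thus $\|r\|_*\le C$ and $\|\eta_Rr\|_*\le C/R$. By (5), $\|\mathcal K\|\le1/2$ for an $R$ that is uniform over $\mathcal C_L$. The functions $b$, $1-a$, $c\chi$ and $c\,(\chi\circ\tau)$ also have uniformly bounded $\|\cdot\|_*$-norms, so $\mathcal S_p$ is bounded.

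*The solution.* In either case put $\bar f=f-\int f\,\mathrm dp$ and $u=(I-\mathcal K)^{-1}\bar f$. By (2),

$$
\bar f=\mathcal S_p(u/a,0)+F/p,\qquad F:=p\,(1-\eta_R)\,r\,(u\circ T).
$$

The function $F$ is supported in $B_{2R}$, and $\int F\,\mathrm dx=0$ by Proposition 1. It lies in $C_b^\beta$ or $H^s$, respectively. Apply Proposition 5 and set

$$
h_1=\frac1a\Big(u+\frac{G_1}p\Big),\qquad h_2=\frac{G_2}{pc}.
$$

Then $\mathcal S_ph=\bar f$ by (2).

It remains to bound $h$. The function $1/a=1+r\circ T^{-1}$ is a bounded multiplier on $\mathcal B$. The functions $p$, $1/p$ and $1/(pc)=1/p+1/(p\circ\tau)$ are applied only to functions supported in $B_{2R}$, on which they are bounded multipliers.

For uniformity, note that the construction is linear in $F$, so $h$ is unchanged when $p$ is replaced by $p/p(0)$. On any fixed ball, this function and its reciprocal have derivatives up to order $N$ bounded uniformly over $\mathcal C_L$. ∎

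**Proof of Theorem 2.** Let $f$ have bounded Lipschitz norm at most one, and take $h$ from Proposition 7. For $t\ge1$, mollify $h$ at scale $1/t$ and multiply by $1-\eta_{2t}$. The result $\tilde h$ satisfies

$$
\|\tilde h\|_\infty\le C,\qquad\sup_{B_{2t}}\|\tilde h-h\|\le Ct^{-\beta},\qquad\|\tilde h\|_{\mathcal H(k)^2}\le Ct^{N+d/2}.
$$

If $x\in B_t$, then $Tx$ and $\tau x$ lie in $B_{2t}$. Hence $|\mathcal S_p(h-\tilde h)|$ is at most $Ct^{-\beta}$ on $B_t$, and at most $C$ elsewhere. By Proposition 6,

$$
\int f\,\mathrm d(\pi-p)=\int\mathcal S_ph\,\mathrm d\pi\le C\big(t^{N+d/2}\mathrm D_p(\pi)+t^{-\beta}+t^{-\alpha}\big).
$$

The case $\mathrm D_p(\pi)=0$ is covered by Theorem 1. Otherwise take $t=(2/\mathrm D_p(\pi))^{1/(2N+d)}\ge1$. This gives the claim with $\gamma=\min(\alpha,\beta)/(2N+d)$. ∎

**Proof of Theorem 3.** By Propositions 1 and 7, for $\|h\|_{\mathcal H(k)^2}\le1$,

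$$
\int\mathcal S_ph\,\mathrm d\pi=\int\mathcal S_ph\,\mathrm d(\pi-p)\le C\,\mathrm{MMD}(\pi,p).
$$

Conversely, if $\|f\|_{\mathcal H(k)}\le1$ and $h$ is the solution from Proposition 7, then $\int f\,\mathrm d(\pi-p)=\int\mathcal S_ph\,\mathrm d\pi\le C\,\mathrm D_p(\pi)$. The same two propositions identify the range of $\mathcal S_p$. ∎

**Proof of Proposition 3.** Let $p$ be Gaussian. Detection gives $\mathrm L_p(p)=0$, so $\mathrm L_p((1-\epsilon)p+\epsilon\delta(x))=\epsilon\,\mathrm L_p(\delta(x))$. Detection then forces $\sup_x\mathrm L_p(\delta(x))<\infty$.

Any field $Mx+v$ with $M$ symmetric is a difference of two Gaussian scores. Hence $g(x)\cdot(Mx+v)$ is bounded uniformly in $g$ and $x$. It follows that $g$ and $gx^\top+xg^\top$ are uniformly bounded. Therefore $\|g(x)\|\le C/(1+\|x\|)$, and then $|\nabla\cdot g|\le C$.

Now let $p$ be the stated target, whose score is bounded, and let $\pi_n=\mathcal N(ne_1,I)$. Integration by parts gives

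$$
\mathrm L_p(\pi_n)\le C\int\frac{1+\|x-ne_1\|}{1+\|x\|}\,\mathrm d\pi_n(x)\to0,
$$

although $\pi_n$ does not converge to $p$. ∎

For Theorem 4 we attach a graph to a bounded $m$-point scheme. Let $\Lambda(x)=\{x,T_1x,\dots,T_{m-1}x\}$. Join distinct points, written $x\sim y$, when both $y\in\Lambda(x)$ and $x\in\Lambda(y)$. This graph has degree at most $m-1$. Its paths are described by finite words in the $T_j$, so the sets and maps defined below through paths are Borel.

The next result says that the cancellation in a Stein identity can occur only along this graph. Its use of Möbius inversion follows the proof of the Hammersley–Clifford theorem by Grimmett (1973). Dawid et al. (2012) obtain a related structure for local scoring rules on discrete spaces.

**Proposition 8 (Locality).** *Suppose $\|\Xi\|\le M$, and let $p\in\mathcal C$. Let $Y$ be a Borel set and $g:\mathbb R^d\to\mathcal G$ a Borel map with $\|g\|\le1$. Suppose that $g(x)=g(y)$ whenever $x\sim y$ and $x,y\notin Y$. Then*

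$$
\Big|\int\langle g,\xi_p\rangle\,\mathrm dp\Big|\le2\cdot3^{m-1}M\,p(Y).
$$

*Proof. Step 1: discontinuous targets.* Let $S$ be Borel, let $\epsilon\in(0,1)$, and put $w=1_S+\epsilon1_{S^c}$. Consider the finite measure $\mu=p+\sum_j(T_j)_\#p$. By regularity and Urysohn's lemma, there are continuous $w_n$ with values in $[\epsilon,1]$ such that $\mu(w_n\ne w)\to0$.

The uniformly bounded functions $w_n\xi_{pw_n}$ and $w\xi_{pw}$ agree outside a set of $p$-measure at most $\mu(w_n\ne w)$. The identity for $pw_n$ therefore gives $\int w\,\xi_{pw}\,\mathrm dp=0$.

*Step 2: sending $\epsilon$ to zero.* For $I\subset\{1,\dots,m-1\}$, define $\xi_I^\epsilon(x)$ as $\xi_p(x)$, but with $p(T_jx)$ replaced by $\epsilon p(T_jx)$ for each $j\notin I$. Put $I_S(x)=\{j:T_jx\in S\}$. Step 1 gives

$$
\Big\|\sum_I\int_S1\{I_S(x)=I\}\,\xi^\epsilon_I(x)\,\mathrm dp(x)\Big\|\le M\epsilon .
$$

Choose a sequence $\epsilon\to0$ along which every $\xi_I^\epsilon$ converges weakly in $L^2(p;\mathcal G)$. The limits $\xi_I$ do not depend on $S$ and are bounded by $M$ almost everywhere. For the full index set the limit is $\xi_p$.

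Define $\Delta_J=\sum_{I\subset J}(-1)^{|J\setminus I|}\xi_I$. Then $\xi_I=\sum_{J\subset I}\Delta_J$ and $\sum_J\|\Delta_J\|\le3^{m-1}M$. Writing $E_J(x)=\{x\}\cup\{T_jx:j\in J\}$, we obtain

$$
\sum_J\int1\{E_J(x)\subset S\}\,\Delta_J(x)\,\mathrm dp(x)=0\qquad\text{for every Borel }S. \tag{6}
$$

*Step 3: functions of finite sets.* Let $\mathcal F$ be the space of non-empty subsets of $\mathbb R^d$ with at most $m$ elements. Listing elements in lexicographic order makes it a standard Borel space.

The events $\{E\in\mathcal F:E\subset S\}$ are closed under finite intersections and include $\mathcal F$. Taking $S$ to be complements of rational balls gives a countable subfamily that separates points. A countable separating family of Borel sets generates the $\sigma$-algebra of a standard Borel space (a consequence of Kechris, 1995, Theorem 15.1). By Dynkin's theorem and approximation by simple functions, (6) extends to

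$$
\sum_J\int\langle\psi(E_J(x)),\Delta_J(x)\rangle\,\mathrm dp(x)=0 \tag{7}
$$

for every bounded Borel $\psi:\mathcal F\to\mathcal G$.

*Step 4: choice of $\psi$.* Put $\psi(E)=g(y)$ if some $y\in E\setminus Y$ satisfies $E\subset\Lambda(y)$, and put $\psi(E)=0$ otherwise. Two distinct such points $y$ are adjacent, so $\psi$ is well defined. For $x\notin Y$ we have $\psi(E_J(x))=g(x)$. Subtracting (7) gives

$$
\int\langle g,\xi_p\rangle\,\mathrm dp=\sum_J\int_Y\langle g-\psi\circ E_J,\Delta_J\rangle\,\mathrm dp,
$$

and the bound follows. ∎

**Proof of Theorem 4.** (i) Components of the graph have at most two points. Let $\ell(x)$ be the lexicographically least point in the component of $x$. The measure $\ell_\#p$ has no atoms, so some Borel union of components $V$ has $p(V)=1/2$. Apply Proposition 8 with $Y=\emptyset$ and $g=1_Vv$, for an arbitrary unit vector $v$. This gives $\int_V\xi_p\,\mathrm dp=0$, so $\pi=p(\cdot\mid V)$ has zero discrepancy.

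(ii) Suppose that one of the two bounds holds at $p=\mathcal N(0,I)$.

*Step 1: small discrepancy forces small atoms.* Test the bound on a non-negative smooth bump of height one and radius $\delta\le1$, centred at $x$. Its norm in either test space is at most $C\delta^{-N}$. Hence

$$
\pi(\{x\})\le C\delta^{-N}\mathrm D^\Xi_p(\pi)^\gamma+C\delta .
$$

Optimising over $\delta$, and putting $\gamma'=\min\{1,\gamma/(N+1)\}$, we get

$$
\sup_x\pi(\{x\})\le C\,\mathrm D_p^\Xi(\pi)^{\gamma'}\qquad\text{for all }\pi. \tag{8}
$$

Fix $\sigma^2>1/\gamma'$ and let $q=\mathcal N(0,\sigma^2I)$. Let $O$ be the open unit ball and $Y=\{\|x\|>R\}$, with $R\ge1$. Constants below do not depend on $R$.

Let $V\supset Y$ be the set of points joined to $Y$ by a path that avoids $O$. Let $W$ be the set of points of $O$ with a neighbour in $V$.

*Step 2: $W$ cannot be too small.* There is $\epsilon_0>0$ such that $\mathrm D_q^\Xi(\pi)\ge\epsilon_0$ whenever $\pi(O)=0$. Otherwise convergence control would give measures with no mass on $O$ converging weakly to $q$, contradicting the Portmanteau theorem.

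The indicator $1_V$ is constant along every edge with both ends outside $W$. Proposition 8, applied to $q$ with exceptional set $W$, gives

$$
\epsilon_0\,q(Y)\le\epsilon_0\,q(V)\le\Big\|\int_V\xi_q\,\mathrm dq\Big\|\le C\,q(W)\le C\,p(W). \tag{9}
$$

The last inequality holds because $q/p$ is bounded on $O$.

*Step 3: after deleting $Y$, each component contains at most two points of $W$.* Let $K$ be such a component and let $x\in W\cap K$. Take a simple path from $x$ to $Y$ whose other vertices avoid $O$, stopped at its first visit to $Y$.

Read backwards, this path enters $K$ along an edge from $Y$. Degrees are at most two, so that edge determines the continuation, and $x$ is the first vertex reached in $O$. A connected set in a graph of degree at most two has at most two edges to its complement. This proves the claim.

*Step 4: $W$ must be very small.* Let $X$ be the union of those components from Step 3 that meet $W$. For $x\in X$, let $\ell(x)$ be the lexicographically least point of $W$ in its component. Disintegrate

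$$
p|_X=\int\pi_z\,\mathrm d\mu(z),\qquad\mu=\ell_\#(p|_X),
$$

where $\pi_z$ is a probability measure on the component of $z$, for $\mu$-almost every $z$.

For $x\in X$, let $g(x)$ be the unit vector in the direction of $\int\xi_p\,\mathrm d\pi_{\ell(x)}$, or zero if that integral vanishes. Put $g=0$ outside $X$. Proposition 8 gives

$$
\int\mathrm D_p^\Xi(\pi_z)\,\mathrm d\mu(z)=\int\langle g,\xi_p\rangle\,\mathrm dp\le C\,p(Y).
$$

The measure $\mu$ has mass at most one. By Step 3, (8) and Jensen's inequality,

$$
p(W)=\int\pi_z(W)\,\mathrm d\mu(z)\le C\int\mathrm D_p^\Xi(\pi_z)^{\gamma'}\,\mathrm d\mu(z)\le C\,p(Y)^{\gamma'}.
$$

Together with (9), this gives $q(\|x\|>R)\le C\,p(\|x\|>R)^{\gamma'}$ for all $R\ge1$. Take logarithms, divide by $R^2$, and let $R\to\infty$. We obtain $\sigma^{-2}\ge\gamma'$, contradicting the choice of $\sigma$. ∎

**Proof of Proposition 4.** We transfer the dyadic odometer to $\mathbb R^d$. Let $\mathbb Z_2$ be the compact group of 2-adic integers, with Haar probability measure $\mu$.

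*Coding.* For $n\ge0$, the set $2^n(1+2\mathbb Z_2)$ consists of $2^n$ residue classes modulo $2^{2n+1}$. Label them $Z_j$, for $2^n\le j<2^{n+1}$. These classes partition $\mathbb Z_2\setminus\{0\}$, and $\mu(Z_j)\ge1/(2j^2)$.

List the closed unit lattice cubes $K_1,K_2,\dots$ in order of distance from the origin. Map $Z_j$ onto $K_j$ by dealing its free binary digits cyclically to the $d$ coordinates. This defines a continuous surjection $\Phi:\mathbb Z_2\setminus\{0\}\to\mathbb R^d$. Binary expansion gives a Borel right inverse $\iota$, which is continuous at every point with no dyadic rational coordinate.

Put $w=(p\circ\Phi)/\mu(Z_j)$ on $Z_j$, and $w(0)=0$. Then $\iota_\#p=w\mu$. If $p(x)=o(\|x\|^{-2d})$, then $\sup_{K_j}p=o(j^{-2})$, so $w$ is continuous on $\mathbb Z_2$.

*The scheme.* Enumerate all residue classes as $Y_1,Y_2,\dots$, and put $\phi=(2^{-i}1_{Y_i})_{i\ge1}$, a continuous map into $\ell^2$. Define

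$$
\zeta(z)=\frac{w(z+1)}{w(z)+w(z+1)}\,\phi(z)-\frac{w(z-1)}{w(z)+w(z-1)}\,\phi(z-1),\qquad\xi_p=\zeta\circ\iota .
$$

These features are uniformly bounded and use $p$ only at $x$ and at $\Phi(\iota x\pm1)$, where the latter are defined. With $e(z)=w(z)w(z+1)/(w(z)+w(z+1))$, we have $w\zeta=e\phi-(e\phi)(\cdot-1)$. The Stein identity follows from translation invariance of $\mu$. As $\xi_p$ is bounded and almost everywhere continuous, the scheme detects weak convergence.

*Control.* Suppose $\mathrm D_p^\Xi(\pi_n)\to0$, and let $\nu$ be a weak limit point of $\iota_\#\pi_n$. Since $\zeta$ is continuous, $\int\zeta\,\mathrm d\nu=0$. Residue classes determine measures, so this identity persists when $\phi$ is replaced by any bounded Borel function.

The choice $1_{\{0\}}$ gives $\nu(\{0\})=0$. The choice $1_Z/e$, for a residue class $Z$ containing neither $0$ nor $-1$, gives

$$
\int_Zw^{-1}\,\mathrm d\nu=\int_{Z+1}w^{-1}\,\mathrm d\nu .
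$$

So, for every $n$, the measure $w^{-1}\nu$ gives equal mass to all non-zero classes modulo $2^n$. It is therefore a multiple of $\mu$, and $\nu=w\mu$. By compactness, $\iota_\#\pi_n\xrightarrow{d}w\mu$. Applying $\Phi$, the continuous mapping theorem gives $\pi_n\xrightarrow{d}p$. ∎

**Proof of Theorem 5.** Let $\pi'_n$ be the image of $p$ under the map to the nearest of $x_1,\dots,x_n$, with ties broken by index. Density of the sequence gives $\pi_n'\xrightarrow{d}p$. Hence $\mathrm D_p(\pi_n)\le\mathrm D_p(\pi'_n)\to0$, and Theorem 1 applies.

For the second statement, Theorem 3 gives, for every $w$,

$$
\mathrm{MMD}(\pi_n,p)\le C_L\mathrm D_p(\pi_n)\le C_L\mathrm D_p(\pi^w)\le C_L^2\,\mathrm{MMD}(\pi^w,p).\qquad∎
$$

**Proof of Theorem 6.** (i) Almost surely $\pi_n\xrightarrow{d}p_{\theta_0}$, and then $\mathrm D_{p_{\hat\theta_n}}(\pi_n)\to0$. Suppose $\hat\theta_n\to\theta$ along a subsequence. The kernels $k_{p_{\hat\theta_n}}$ are bounded by $4$ and converge locally uniformly to $k_{p_\theta}$. Hence $\mathrm D_{p_\theta}(p_{\theta_0})=0$. Theorem 1 and injectivity give $\theta=\theta_0$, and compactness completes the argument.

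(ii) Using both inequalities of Theorem 3, for every $\theta$,

$$
\mathrm{MMD}(p_{\hat\theta_n},\pi_n)\le C_L^2\,\mathrm{MMD}(p_\theta,\pi_n)+C_Ln^{-1/2}.
$$

The triangle inequality then gives

$$
\mathrm{MMD}(p_{\hat\theta_n},\pi_0)\le C_L^2\,\mathrm{MMD}(p_\theta,\pi_0)+(1+C_L^2)\,\mathrm{MMD}(\pi_n,\pi_0)+C_Ln^{-1/2}.
$$

Since $k_s(x,x)=1$, we have $\mathbb E\,\mathrm{MMD}(\pi_n,\pi_0)^2\le1/n$. Take expectations and use $C_L\ge1$. ∎

## References

Baladi, V. (2000). *Positive Transfer Operators and Decay of Correlations*. World Scientific.

Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton–electron plasma. *Australian Journal of Physics*, 18.

Barp, A., Briol, F.-X., Duncan, A., Girolami, M. and Mackey, L. (2019). Minimum Stein discrepancy estimators. *NeurIPS*.

Barp, A., Oates, C. J., Porcu, E. and Girolami, M. (2022). A Riemann–Stein kernel method. *Bernoulli*, 28. arXiv:1810.04946.

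Barp, A., Simon-Gabriel, C.-J., Girolami, M. and Mackey, L. (2024). Targeted separation and convergence with kernel discrepancies. *JMLR*, 25. arXiv:2209.12835.

Briol, F.-X., Barp, A., Duncan, A. and Girolami, M. (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.

Ceylan, C. and Gutmann, M. (2018). Conditional noise-contrastive estimation of unnormalised models. *ICML*.

Chérief-Abdellatif, B.-E. and Alquier, P. (2022). Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli*, 28.

Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. *ICML*.

Dawid, A. P., Lauritzen, S. and Parry, M. (2012). Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 40.

Fisher, M. A. and Oates, C. J. (2022). Gradient-free kernel Stein discrepancy. arXiv:2207.02636.

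Gorham, J. and Mackey, L. (2015). Measuring sample quality with Stein's method. *NeurIPS*.

Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. *ICML*.

Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika*, 82.

Grimmett, G. R. (1973). A theorem about random fields. *Bulletin of the London Mathematical Society*, 5.

Gutmann, M. and Hyvärinen, A. (2010). Noise-contrastive estimation: a new estimation principle for unnormalized statistical models. *AISTATS*.

Han, J. and Liu, Q. (2018). Stein variational gradient descent without gradient. *ICML*.

Hodgkinson, L., Salomone, R. and Roosta, F. (2020). The reproducing Stein kernel approach for post-hoc corrected sampling. arXiv:2001.09266.

Kanagawa, H., Barp, A., Gretton, A. and Mackey, L. (2022). Controlling moments with kernel Stein discrepancies. arXiv:2211.05408.

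Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Liu, Q. and Lee, J. (2017). Black-box importance sampling. *AISTATS*.

Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.

Liu, Q., Mackey, L. and Oates, C. J. (2026). *Probabilistic Inference and Learning with Stein's Method*. arXiv:2603.07467.

Nagai, M. and Yano, K. (2026). A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.

Wendland, H. (2004). *Scattered Data Approximation*. Cambridge University Press.

Yang, J., Liu, Q., Rao, V. and Neville, J. (2018). Goodness-of-fit testing for discrete distributions via Stein discrepancy. *ICML*.
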